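# Which Nonexpansive Piecewise Linear Systems Are Insensitive to Cumulative Perturbations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider piecewise linear systems that have finitely many pieces and are nonexpansive in the Euclidean norm. Discontinuities and polyhedral state constraints are allowed. Sharifnassab and Golestani asked whether such a system has bounded sensitivity to cumulative perturbations whenever its pieces are stable and orbit-free. Our main result is a dichotomy for the whole class. Suppose that all pieces, including the sliding modes, are orbit-free, and that the null vectors of each sliding mode are also null vectors of the adjacent regions. Then, under any constant input, a cumulative perturbation of size $\epsilon$ displaces a trajectory of initial speed $v$ by at most $C\epsilon\log(2+v/\epsilon)$, for all time. If either condition fails, then under some constant input, arbitrarily small cumulative perturbations carry the state a fixed distance away from an equilibrium.

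We also show that no smaller power of the logarithm is valid in all dimensions, even for continuous systems. The original question therefore has a negative answer. The logarithm is absent for continuous systems with Hurwitz pieces, and one of these shows that bounded sensitivity does not imply bounded sensitivity in the strong sense.

## 1. Introduction

Let $x(\cdot)$ be a solution of $\dot x\in F(x)$, and let $\tilde x(\cdot)$ start from the same point and be subject to an additive disturbance $u(\cdot)$. The system has *bounded sensitivity to cumulative perturbations* if

$$\|\tilde x(t)-x(t)\|\le C\epsilon,\qquad \epsilon=\sup_{\tau\le t}\Big\|\int_0^\tau u(s)\,ds\Big\|, \tag{1}$$

where $C$ depends only on $F$. Such a bound has no time horizon, and it benefits from all cancellations in the disturbance. These features make it effective for stochastic systems, such as queueing networks under the Max-Weight policy [4].

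Two basic classes are known to satisfy (1). The first consists of the subgradient flows of convex functions with finitely many linear pieces, called FPCS systems [2]. These are essentially the nonexpansive systems with finitely many constant drifts [3]. The second consists of the linear systems that are stable and orbit-free (SOF) [1]. The first open problem in [1] proposes a common generalization: does (1) hold for every nonexpansive piecewise linear system whose pieces are SOF?

We answer this question by classifying the nonexpansive piecewise linear systems. There are exactly two ways in which such a system, under a constant input, can turn vanishing perturbations into a nonvanishing displacement. One is resonance with a periodic orbit, as in [1]. The other, which we call *creep*, is a slow drift along a discontinuity, like that of a vibrated body held by dry friction. Both can be detected from the matrices of the pieces. In their absence, we prove that

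$$\|\tilde x(t)-x(t)\|\le C\epsilon\,\log\Big(2+\frac{\|\dot x(0)\|}{\epsilon}\Big),\qquad t\ge 0. \tag{2}$$

The system need not have a potential or be a strict contraction. It may have a continuum of equilibria, or none.

The logarithm in (2) is needed. For every $\gamma<1$, we construct a continuous system with SOF pieces in which trajectories of bounded initial speed are displaced by at least $\epsilon\log^\gamma(1/\epsilon)$. Thus the generalization proposed in [1] is false, but for continuous systems it fails by at most a logarithm. The same construction separates the weak and strong notions of bounded sensitivity, whose relation was also left open in [1].

Apart from [1, 2], the closest results concern Lipschitz continuity of polyhedral Skorokhod maps [5, 6]. We borrow from Dupuis and Ishii [5] the idea of a norm that cannot increase along the difference of two trajectories. We build ours by covering the sphere, in the spirit of the boundedness theorem for perceptron iterations [7]. Such a norm, if it applied at all times, would give the strong form of (1), which fails here. Most of our work goes into identifying the times at which it does apply. One tool is a dwell-time lemma, related to Shen's bounds on the number of switchings in Lipschitz piecewise affine systems [8]. Robustness of piecewise affine and saddle-point dynamics has also been studied through strict contraction [9] and input-to-state stability [10, 11]. Those results measure a disturbance by its magnitude rather than by its running integral.

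Section 2 contains the definitions. Section 3 presents the classification, and Section 4 the results on the logarithmic factor. The three theorems are proved in Sections 5, 6, and 7, with some lemmas deferred to the appendices. Section 8 lists open problems.

## 2. Preliminaries

We follow the terminology of [1], and $\|\cdot\|$ is the Euclidean norm. A dynamical system is a map $F:\mathbb R^n\to2^{\mathbb R^n}$. Its graph is $G=\{(x,\xi):\xi\in F(x)\}$, and its domain is $D=\{x:F(x)\ne\emptyset\}$. We write $F+\lambda$ for the system with constant input $\lambda\in\mathbb R^n$. A point $e$ is an *equilibrium* of $F$ if $0\in F(e)$.

**Definition 1 (Perturbed Trajectories and Sensitivity).** Let $U$ be right-continuous, with $U(0)=0$. A *perturbed trajectory* with perturbation $U$ is a function $\tilde x$ such that, for some locally integrable $\zeta$,

$$\tilde x(t)=\tilde x(0)+\int_0^t\zeta(s)\,ds+U(t),\qquad \zeta(t)\in F(\tilde x(t)). \tag{3}$$

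If $U=0$, we simply call it a *trajectory*. The system has *bounded sensitivity in the strong sense* if there is a $C$ such that any two perturbed trajectories with the same initial point satisfy

$$\|\tilde x_1(t)-\tilde x_2(t)\|\le C\sup_{\tau\le t}\|U_1(\tau)-U_2(\tau)\|,\qquad t\ge0.$$

It has *bounded sensitivity* if this holds whenever $U_2=0$.

**Definition 2 (NPL Systems).** A system $F$ is *nonexpansive piecewise linear* (NPL) if $G$ is a finite union of closed convex polyhedra, $D$ has nonempty interior, and $-F$ is maximal monotone. The last condition means that $G$ is maximal among the sets satisfying

$$\langle x-x',\xi-\xi'\rangle\le0,\qquad (x,\xi),(x',\xi')\in G. \tag{4}$$

Inequality (4) is the infinitesimal form of nonexpansiveness. Maximality supplies the drifts on discontinuities and on the boundary of $D$. For an NPL system, we use the following standard facts.

- The set $D$ is a convex polyhedron, and each $F(x)$ is closed and convex. The map $(x,\xi)\mapsto p=x-\xi$ is a bijection from $G$ onto $\mathbb R^n$. Its inverse, $p\mapsto(J(p),J(p)-p)$, is $1$-Lipschitz. See [13] and [14, Chapter 2].
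- Every point of $D$ is the start of a unique trajectory, and the distance between two trajectories is nonincreasing. The right derivative, denoted by $\dot x(t)$, exists at every $t$ and is the element of least norm in $F(x(t))$. It is right-continuous, and its norm is nonincreasing. See [14, Theorem 3.1].

In particular, a perturbed trajectory on $[0,T]$ can be continued by keeping $U$ constant. Moreover, if $v^-$ is a limit point of $\dot x(s)$ as $s\uparrow t$, then $v^-\in F(x(t))$, and the least-norm property gives

$$\|v^-\|^2\ge\|\dot x(t)\|^2+\|v^--\dot x(t)\|^2. \tag{5}$$

We next define the pieces. We identify a hyperplane with an affine function of unit gradient that vanishes on it. A finite family of hyperplanes divides $\mathbb R^n$ into *cells*, according to the signs ($+$, $0$, $-$) of these functions. The closure of an open cell is a *chamber*.

The map $J$ is continuous and piecewise affine. Fix a finite family $\mathcal H$ of hyperplanes such that $J$ is affine on each chamber. The images of these chambers in $G$ are $n$-dimensional polyhedra $Q_1,\dots,Q_m$, which we call the *pieces*. Let $P_i$ be the projection of $Q_i$ onto the state space, and let $S_i$ be the subspace parallel to $P_i$.

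By (4), every vector $(0,\nu)$ parallel to $Q_i$ has $\nu\perp S_i$. Counting dimensions, the subspace parallel to $Q_i$ is therefore

$$\{(v,A_iv+\nu):\ v\in S_i,\ \nu\perp S_i\} \tag{6}$$

for a unique linear map $A_i:S_i\to S_i$. This map is *dissipative*, meaning that $\langle v,A_iv\rangle\le0$. We put $L=\max_i\|A_i\|$.

If $S_i=\mathbb R^n$, then $Q_i$ is the graph of an affine map over $P_i$. We then call $P_i$ a *region*, and the affine map its *formula*. Otherwise, $Q_i$ is a *sliding piece*, and $A_i$ governs the motion along a discontinuity or a constraint. A piece is *SOF* if the solutions of $\dot v=A_iv$ are bounded and none of them is periodic and nonconstant. Since $A_i$ is dissipative, this means that it has no nonzero purely imaginary eigenvalue.

Finally, fix a finite family of hyperplanes in the state space, called *walls*, such that every $P_i$ is a union of cells. The facets of $D$ lie in walls. Each chamber of the walls that is contained in $D$ lies in a region and inherits its formula.

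The next two lemmas are elementary, and are proved in Appendix A.

**Lemma 1.**

(a) *If $A$ is dissipative, then $\ker A=\ker A^\top$. If it is also SOF, there are $c,\kappa>0$ such that*

$$\|r\|^2-\|e^{\ell A}r\|^2\ge c\,\ell^\kappa\|r\|^2,\qquad r\perp\ker A,\quad 0<\ell\le1. \tag{7}$$

(b) *Let $X$ solve $\dot X=AX+b$ in dimension at most $2n$, with $\|A\|\le L$, on an interval $I$ of length at most $1$. There is a $C$, depending only on $n$ and $L$, such that every affine function $g$ of $X$ satisfies*

$$\sup_I\|\dot g\|\le \frac{C}{|I|}\sup_I\|g\|. \tag{8}$$

**Lemma 2.** *Let $F$ be an NPL system, and let $\Omega$ be open and convex.*

(a) *If $(x,\xi)\in Q_k$ and $x\pm\omega\in P_k$, then $\langle\omega,\xi'-\xi\rangle=0$ for all $\xi'\in F(x)$.*

(b) *Let $\mathcal V$ be a set of walls that includes all walls meeting $\Omega$. Let $\Pi$ be the orthogonal projection onto the subspace parallel to all of them. Then $\Pi F$ is single-valued and $L$-Lipschitz on $\Omega\cap D$. The formulas $f,f'$ of any two chambers in $D$ that meet $\Omega$ satisfy $\Pi(f-f')=\sum_{h\in\mathcal V}c_hh$, with $\|c_h\|\le2L$.*

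(c) *The affine expressions of $J$ on two chambers of $\mathcal H$ that meet $\Omega$ differ by $\sum_H c_HH$. The sum is over the $H\in\mathcal H$ that meet $\Omega$, and $\|c_H\|\le2$.*

## 3. Sensitivity of Nonexpansive Piecewise Linear Systems

This section presents the classification. Besides the SOF property, it involves one condition that links different pieces.

**Definition 3 (Creep-Free Systems).** A sliding piece $Q_k$ *borders* a region $P_i$ if $\dim(P_k\cap P_i)=\dim P_k$. An NPL system is *creep-free* if $\ker A_k\subseteq\ker A_i$ whenever $Q_k$ borders $P_i$.

Neither this condition nor the SOF condition changes when pieces are subdivided. Hence any representation of $G$ as a finite union of $n$-dimensional polyhedra may be used to check them.

Continuous single-valued systems on $\mathbb R^n$ have no sliding pieces, so they are creep-free. FPCS systems are creep-free because all their $A_i$ vanish. On the other hand, consider the damped oscillator with dry friction,

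$$\dot x_1=x_2,\qquad \dot x_2\in-x_1-x_2-\mathrm{Sign}(x_2),$$

where $\mathrm{Sign}(0)=[-1,1]$. Its two regions have the same Hurwitz matrix, and its sliding piece has $A_k=0$ on the line $x_2=0$. All of its pieces are SOF, but it is not creep-free.

**Theorem 1 (Sensitivity of NPL Systems).** *For an NPL system $F$, the following are equivalent.*

(a) *All pieces of $F$, including the sliding pieces, are SOF, and $F$ is creep-free.*

(b) *There is a constant $C$ with the following property. Let $\lambda\in\mathbb R^n$, and let $x$ and $\tilde x$ be a trajectory and a perturbed trajectory of $F+\lambda$ with the same initial point. For all $t\ge0$ and $\epsilon>0$ with $\sup_{\tau\le t}\|U(\tau)\|\le\epsilon$,*

$$\|\tilde x(t)-x(t)\|\le C\epsilon\,\log\Big(2+\frac{\|\dot x(0)\|}{\epsilon}\Big). \tag{9}$$

(c) *For every $\lambda$, every equilibrium $e$ of $F+\lambda$, and every $\rho>0$, there is an $\epsilon>0$ such that all perturbed trajectories of $F+\lambda$ that start at $e$ and have $\sup\|U\|\le\epsilon$ stay at distance less than $\rho$ from $e$.*

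The proof is in Section 5. Property (c) is qualitative and concerns only equilibria. The theorem shows that it forces an almost linear estimate along every trajectory, uniformly in time and in the input.

In discrete time, the logarithm is absorbed by the step size. We obtain the same form of bound that [1] derives from bounded sensitivity.

**Corollary 1.** *Let $F$ satisfy condition (a). Suppose that $z(j+1)=z(0)+\sum_{i\le j}\mu_i+V(j)$ and $\mu_j\in F(z(j))$ for all $j\ge0$. Then the trajectory $x$ that starts at $z(0)$ satisfies*

$$\|z(k)-x(k)\|\le C\Big(\max_{j<k}\|\mu_j\|+\max_{j<k}\|V(j)\|\Big),\qquad k\ge1,$$

*where $C$ depends only on $F$.*

*Proof.* Put $V(-1)=0$. Then $z(\lfloor t\rfloor)$ is a perturbed trajectory, with $U(t)=V(\lfloor t\rfloor-1)-(t-\lfloor t\rfloor)\mu_{\lfloor t\rfloor}$. Apply (9) with any $\epsilon$ exceeding the sum of the two maxima, and note that $\|\dot x(0)\|\le\|\mu_0\|\le\epsilon$. ∎

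As an example, consider the primal-dual dynamics

$$\dot x=-\nabla \Phi(x)-M^\top q,\qquad \dot q\in Mx-b-\mathcal N(q).$$

Here $\mathcal N$ is the normal cone of the nonnegative orthant, and $\Phi$ is strongly convex with a continuous piecewise affine gradient. The matrix $M$ may have any rank, and the constraints $Mx\le b$ may be infeasible. In any piece, an eigenvector $(x,q)$ whose eigenvalue has zero real part has $x=0$, by strong convexity. The first equation then gives $M^\top q=0$. So the eigenvalue is zero, and the vector is annihilated by the matrix of every region. Thus condition (a) holds, and (9) follows.

## 4. The Logarithmic Factor

Our second result shows that (9) cannot be improved to (1).

**Theorem 2.** *For every integer $d\ge2$, there are a continuous NPL system on $\mathbb R^{d+3}$, all of whose pieces are SOF, and a constant $c>0$ with the following property. For every sufficiently small $\epsilon>0$, there are an initial point of norm at most $2$ and a perturbation with $\sup\|U\|\le\epsilon$ such that*

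$$\sup_t\|\tilde x(t)-x(t)\|\ge c\,\epsilon\,\Big(\log\frac1\epsilon\Big)^{1-\frac1{2d-1}}.$$

The construction is in Section 6. The trajectory spirals into the origin and grazes two regions on each turn. Each brief visit converts part of the perturbation into a lasting displacement, while dissipating almost none of the earlier displacement. This continues for a number of turns of order $\log(1/\epsilon)$.

The mechanism requires a piece with a singular matrix, in which the displacement is stored between visits.

**Theorem 3.**

(a) *A continuous NPL system on $\mathbb R^n$ whose matrices $A_i$ are all Hurwitz has bounded sensitivity.*

(b) *There is such a system on $\mathbb R^4$ that does not have bounded sensitivity in the strong sense.*

The proof is in Section 7.

## 5. Proof of Theorem 1

Condition (b) implies (c), since $\dot x(0)=0$ at an equilibrium. Section 5.1 shows that (c) implies (a).

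The implication from (a) to (b) takes three steps. First, we show that two trajectories do not separate as long as one of them is close to a point where the drift of the other is almost available. Second, we show that an unperturbed trajectory has an almost constant velocity outside a few intervals of logarithmic length. Third, we show that a constant velocity produces the closeness required in the first step, except during a few intervals of bounded length.

Throughout, $C$ denotes constants that depend only on $F$.

### 5.1 Resonance and creep

Suppose that (a) fails. In both cases below, we choose a piece $Q_k$ and a point $(e,\xi)$ in its relative interior, and we put $\lambda=-\xi$. By (6), for small $\rho>0$,

$$A_kv+\nu\in F(e+v)+\lambda\qquad\text{if } v\in S_k,\ \nu\perp S_k,\ \|v\|,\|\nu\|\le\rho. \tag{10}$$

In particular, $e$ is an equilibrium of $F+\lambda$.

*Some piece $Q_k$ is not SOF.* We use the resonance argument of [1]. Let $o(t)$ be a periodic solution of $\dot o=A_ko$ with mean zero and $\|o(0)\|=\rho$. Its norm is constant, being periodic and nonincreasing. By (10), $e+(t/T)o(t)$ is a perturbed trajectory on $[0,T]$, with $U(t)=T^{-1}\int_0^to=O(1/T)$. It ends at distance $\rho$ from $e$, so (c) fails.

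*The system is not creep-free.* Let $Q_k$ border the region $P_i$, and let $\omega\in\ker A_k$ satisfy $A_i\omega\neq0$. Choose $e$ in the relative interior of $P_k\cap P_i$. It lies in the relative interior of $P_k$, so a suitable $\xi$ exists.

By Lemma 1(a), $A_i^\top\omega\neq0$. Hence there is a $u$ such that $e+u$ is interior to $P_i$ and $\langle\omega,A_iu\rangle\ne0$. After reducing $\rho$, we have $e+v+\theta u\in P_i$ for all $\theta\in[0,1]$ and all $v$ as in (10). Let $\Pi$ project onto $S_k$. By Lemma 2(a), the formula of $P_i$ gives $F+\lambda$ a drift at this point of the form

$$A_kv+\theta\,\Pi A_iu+\nu(v,\theta),$$

where $\nu(v,\theta)\perp S_k$ is continuous and bounded. Fix $\alpha\in(0,1)$ so small that $\frac{\alpha}{1-\alpha}\|\nu(v,\theta)\|\le\rho$ always holds.

Given $\theta\in(0,1]$, let $v(t)$ solve

$$\dot v=A_kv+\alpha\theta\,\Pi A_iu,\qquad v(0)=0.$$

Since $A_k^\top\omega=0$, we have $\langle\omega,v(t)\rangle=\alpha\theta t\langle\omega,A_iu\rangle$. So $\|v\|$ reaches $\rho$ for the first time at some finite $T$.

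We realize this motion by dithering (cf. [12]). Let $\chi$ be a right-continuous periodic function with values in $\{0,1\}$, mean $\alpha$, and $\chi(0)=0$. Put $\tilde x=e+v+\theta\chi u$. When $\chi=1$, use the drift displayed above. When $\chi=0$, use the drift $A_kv-\frac\alpha{1-\alpha}\nu(v,\theta)$, which is allowed by (10).

As the period of $\chi$ tends to zero, the integral of the drift converges uniformly to $v$ on $[0,T]$. For a small period, the perturbation defined by (3) is thus at most $2\theta\|u\|$, while $\|\tilde x(T)-e\|\ge\rho-\theta\|u\|$. Letting $\theta\to0$ shows that (c) fails.

### 5.2 A comparison principle

By (4), the difference of two drifts has a nonpositive component along the difference of the two states. The next lemma shows when this remains true along a nearby direction.

**Lemma 3.** *For every unit vector $\omega$, there is a $\beta=\beta(\omega)\in(0,1)$ with the following properties. Let $(x,\xi),(y,\zeta)\in G$ and $r>0$ satisfy*

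$$\|y-x-r\omega\|\le\beta r. \tag{11}$$

(a) *We have $\langle\omega,\zeta-\xi\rangle\le Lr$.*

(b) *If $F$ is creep-free and $\operatorname{dist}((y,\xi),G)\le\beta r$, then $\langle\omega,\zeta-\xi\rangle\le0$.*

*Proof.* For $s\in(0,1)$, put $x_s=x+sr\omega$ and $y_s=y-(1-s)r\omega$. Let $\Omega_s$ be the open ball of radius $5\sqrt\beta\,r$ around $x_s$. It contains $y_s$ and the point $(1-s)x+sy$ of $D$. Call $s$ *good* if every wall meeting $\Omega_s$ is parallel to $\omega$. The other values of $s$ form a set of measure $O(\sqrt\beta)$, where the implied constant depends only on $F$ and $\omega$.

Let $s$ be good. Then $x_s,y_s\in D$. Indeed, a facet inequality parallel to $\omega$ is inherited from $x$ and $y$, and any other holds throughout $\Omega_s$. By Lemma 2(b), $g=\langle\omega,F(\cdot)\rangle$ is single-valued and $L$-Lipschitz on $\Omega_s\cap D$. Applying (4) to the pairs $x,x_s$ and $y_s,y$ gives

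$$\langle\omega,\zeta-\xi\rangle\le g(y_s)-g(x_s). \tag{12}$$

This proves (a). For (b), it suffices to find a good $s$ for which $g$ is constant.

Choose $(\bar y,\bar\xi)\in G$ within distance $\beta r$ of $(y,\xi)$. Put $p=x-\xi$ and $q=\bar y-\bar\xi-p$, so that $\|q-r\omega\|\le3\beta r$. Consider the piecewise affine path in $G$ given by

$$X(s)=J(p+sq),\qquad \Xi(s)=X(s)-p-sq,\qquad 0\le s\le1.$$

We have $X'=q+\Xi'$ and $\langle X',\Xi'\rangle\le0$. Therefore,

$$\int_0^1\|\Xi'\|^2\,ds\le-\langle q,\bar\xi-\xi\rangle\le4\beta r^2.$$

It follows that $\|X(s)-x_s\|\le3\beta r+2\sqrt\beta\,r$, so $X(s)\in\Omega_s$.

Let $J_k$ be the linear part of $J$ on the chamber corresponding to $Q_k$. For almost every $s$, we have $\Xi'(s)=(J_k-I)q$ for some piece $Q_k$ containing $(X(s),\Xi(s))$. If $J_k\omega\ne\omega$ and $\beta$ is small, this vector has norm at least $cr$, where $c>0$ depends only on $F$ and $\omega$. By the last display, this happens on a set of measure $O(\beta)$.

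For small $\beta$, we can thus choose a good $s$ and a piece $Q_k$ with $X(s)\in P_k$ and $J_k\omega=\omega$. The last equality says that $(\omega,0)$ is parallel to $Q_k$, that is, $\omega\in\ker A_k$.

Call a chamber of the walls in $D$ *flat* if the matrix of its formula annihilates $\omega$. The set $P_k\cap\Omega_s$ has dimension $\dim P_k$, and so does its intersection with some chamber in $D$. That chamber is flat. This follows from creep-freeness if $Q_k$ is sliding, and from Lemma 2(a) otherwise.

We claim that flatness spreads across $\Omega_s$. Let two chambers in $D$, with formulas $f$ and $f'$, share a facet $\Gamma$ that meets $\Omega_s$. Suppose that the first is flat. The facet is parallel to $\omega$. If $f=f'$ on $\Gamma$, the second chamber is therefore flat. Otherwise, $f-f'$ is normal to $\Gamma$ on $\Gamma$, by Lemma 2(b), and the set

$$\{(u,\eta):u\in\Gamma,\ \eta\in[f(u),f'(u)]\}\subseteq G$$

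has nonempty interior in the $n$-dimensional affine space $\{(u,f(u)+\nu):u\in\operatorname{aff}\Gamma,\ \nu\perp\Gamma\}$. Some piece contains a relatively open part of this set. That piece is sliding, is parallel to $(\omega,0)$, and borders a region containing the second chamber. Creep-freeness shows that the second chamber is flat.

Any two chambers in $D$ that meet $\Omega_s$ are linked through such facets, along a generic segment in $\Omega_s\cap D$. So they are all flat. By Lemma 1(a), the gradient $A_i^\top\omega$ of $g$ vanishes on each of them. Hence $g$ is constant, and (12) proves (b). ∎

**Lemma 4 (Comparison).** *Let $z$ be absolutely continuous on $[t_0,t_1]$, and let $a>0$. Suppose that for almost every $t$ there are $(x,\xi),(y,\zeta)\in G$ with*

$$\|z(t)-(y-x)\|\le a,\qquad\|\dot z(t)-(\zeta-\xi)\|\le a.$$

(a) *We have $\|z(t)\|\le Ce^{C(t-t_0)}(\|z(t_0)\|+a)$.*

(b) *Suppose that $F$ is creep-free, and that the pairs also satisfy $\dot z(t)=\zeta-\xi$ and $\operatorname{dist}((y,\xi),G)\le a$. Then $\|z(t)\|\le C(\|z(t_0)\|+a)$.*

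*Proof.* Cover the unit sphere by finitely many caps

$$\{u:\|u-\omega_l\|<\beta(\omega_l)/2\}=\{u:\langle\omega_l,u\rangle>c_l\},\qquad c_l=1-\beta(\omega_l)^2/8.$$

Put $W(z)=\max_l\langle\omega_l,z\rangle/c_l$. For $z\ne0$, we have $\|z\|<W(z)\le2\|z\|$. Consequently, if $l$ attains the maximum, then $z/\|z\|$ lies in the $l$th cap.

Let $K=2/\min_l\beta(\omega_l)$, and consider a time at which $W(z)>2Ka$. Then $\|z\|>Ka$. So (11) holds with $r=\|z\|$ and $\omega=\omega_l$, for every maximizing $l$. In case (b), the distance hypothesis of Lemma 3(b) holds as well.

For almost every such time, the derivative of $W(z(t))$ equals $\langle\omega_l,\dot z\rangle/c_l$ for a maximizing $l$. By Lemma 3, it is at most $2(L\|z\|+a)\le CW(z)$ in case (a), and at most zero in case (b). Both bounds follow. ∎

For an FPCS system we have $L=0$, so Lemma 3(a) already gives a nonpositive derivative. The argument then recovers the theorem of [2].

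### 5.3 Velocities of unperturbed trajectories

The next lemma holds for every NPL system, and is proved in Appendix B.

**Lemma 5.** *There is a $\theta_0\in(0,1)$, depending only on $F$, such that the following hold for every $\lambda$ and every trajectory $x$ of $F+\lambda$.*

(a) *There are $L$-Lipschitz affine maps $f_\Sigma$, one for each cell $\Sigma\subseteq D$ of the walls, such that at every $t$ we have $\dot x(t)=f_\Sigma(x(t))$ for some $\Sigma$.*

(b) *Every interval of length $\ell\le1$ contains an interval of length $\theta_0\ell$ on which $(x,\dot x-\lambda)$ stays in one piece.*

Suppose that $(x,\dot x-\lambda)$ stays in $Q_i$ on $[t',t'')$. Then $\dot x\in S_i$ there, and (6) gives the affine differential equation

$$\dot x(t)=\dot x(t')+A_i(x(t)-x(t')). \tag{13}$$

Call an interval *$\eta$-steady* if $\|\dot x(s)-\dot x(t)\|\le\eta$ for all $s$ and $t$ in it.

**Lemma 6.** *Suppose that all pieces are SOF. Let $x$ be a trajectory of $F+\lambda$, and let $\eta>0$. Then $[0,\infty)$ can be partitioned into at most $3m$ intervals, each of which is $\eta$-steady or has length at most $C\log(2+\|\dot x(0)\|/\eta)$.*

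*Proof.* Write $v=\dot x$, $E=\|v\|^2$, and $V=\|v(0)\|$. We may assume that $V>0$. Let $v_i$ be the projection of $\xi+\lambda$ onto $\ker A_i$, for a point $(y,\xi)$ of $Q_i$. By (6) and Lemma 1(a), it does not depend on the point chosen.

While (13) holds, $r=v-v_i$ is orthogonal to $\ker A_i$ and satisfies $\dot r=A_ir$. Moreover, $E=\|v_i\|^2+\|r\|^2$. Now combine Lemma 5(b) with (7). For all $t\ge0$ and $0<\ell\le1$, there are $t'\in[t,t+\ell]$ and $i$ such that

$$E(t')-\|v_i\|^2=\|v(t')-v_i\|^2\le C\ell^{-\kappa}\big(E(t)-E(t+\ell)\big). \tag{14}$$

Here $\kappa$ is the largest of the exponents of the pieces in (7).

In particular, the set $\{i:\|v_i\|^2\le E(t)\}$ is nonempty. It shrinks with time, so it is constant on each of at most $m$ intervals, which we call *phases*. Fix a phase, and let $\sigma$ be the largest $\|v_i\|^2$ over its set of indices. If $[t,t+1]$ lies in the phase, then (14) gives

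$$E(t+1)-\sigma\le C\big(E(t)-E(t+1)\big).$$

So $E-\sigma$ decays geometrically during the phase.

Put $\ell=c\eta/(\eta+V)$, with a small constant $c$. Remove from the phase a final interval of length $2$, if the phase is bounded. Also remove an initial interval of length $C\log(2+V/\eta)$, after which

$$0\le E-\sigma\le\ell^{\kappa+2}V^2.$$

We show that the remaining interval $I$ is $\eta$-steady. By (5), the jumps of $v$ on $I+[0,1]$ are at most $\ell V$. Here a jump is the distance from $v(t)$ to a left limit point.

We use the following observation. If a right-continuous function on an interval has jumps at most $a$ and stays within distance $a$ of a set of $N$ points, then its oscillation is at most $3Na$. To see this, link two points when their distance is at most $3a$, and group the surrounding closed balls of radius $a$ into clusters accordingly. Distinct clusters are more than $a$ apart, so the function cannot leave its cluster.

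Let $t\in I$. On $[t,t+\ell]$, the velocity is within $L\ell V$ of the finite set $\{f_\Sigma(x(t))\}$. By the observation, it oscillates there by at most $C\ell V$. Together with (14), this shows that $v(t)$ is within $C\ell V$ of $\{v_1,\dots,v_m\}$. A second use of the observation bounds the oscillation on all of $I$ by $C\ell V$. This is at most $\eta$ if $c$ is small. ∎

### 5.4 Perturbations of a steady motion

Assume condition (a) of the theorem. Let $x$ and $\tilde x$ be a trajectory and a perturbed trajectory of $F+\lambda$, with $\sup\|U\|\le\epsilon$. Put

$$\xi=\dot x-\lambda,\qquad p=x-\xi,\qquad z=\tilde x-U-x.$$

Then $x=J(p)$. Moreover, $z$ is absolutely continuous, and $\dot z=\zeta-\xi$ almost everywhere, where $\zeta(t)\in F(\tilde x(t))$.

Let $y$ be the trajectory of $F+\lambda$ with $y(s)=\tilde x(s)$. Lemma 4(a), applied to $\tilde x-U-y$, gives

$$\|\tilde x-y\|\le C\epsilon\quad\text{on }[s,s+1]. \tag{15}$$

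Iterating this estimate and using nonexpansiveness, we obtain

$$\|z(t)\|\le\|z(s)\|+C\epsilon(1+t-s),\qquad s\le t. \tag{16}$$

The next lemma removes the dependence on the length when the interval is steady.

**Lemma 7.** *If $I=[t_0,t_1]$ is $\epsilon$-steady for $x$, then $\sup_I\|z\|\le C(\|z(t_0)\|+\epsilon)$.*

*Proof.* Put $R=\epsilon+\sup_I\|z\|$, so that $\|\tilde x-x\|\le R$ on $I$. Let $\delta\in(0,1)$. We will choose $T\ge2$ in terms of $\delta$, and then $\theta\in(0,1/2)$ in terms of $\delta$ and $T$. The value of $\delta$ is fixed at the end. Constants that may depend on these choices are written $C_\delta$.

*Step 1: Calm times.* Call $t$ *calm* if $[t-T,t]\subseteq I$ and

$$|H(p(s))-H(p(t))|\le\theta|H(p(t))|+4T\epsilon,\qquad H\in\mathcal H,\ s\in[t-T,t]. \tag{17}$$

We claim that the other times in $I$ are covered by $|\mathcal H|+1$ intervals of length at most $9T/\theta$.

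One of these intervals is $[t_0,t_0+T]$. Fix $H$, and put $\alpha=\langle\nabla H,\dot x(t_0)\rangle$. Steadiness gives

$$|H(p(s))-H(p(t))-\alpha(s-t)|\le\epsilon(|s-t|+1),\qquad s,t\in I.$$

So the left side of (17) is at most $(|\alpha|+2\epsilon)T$. If $|\alpha|\le2\epsilon$, then (17) holds for this $H$. Otherwise, it can fail only when $|H(p(t))|<2|\alpha|T/\theta$. By the last display, any two such times are within $8T/\theta+1$ of each other. This proves the claim.

*Step 2: Freezing the system.* Fix a calm $t$. We show that the graph $G$ looks almost the same from all the points $(x(s),\xi(s))$, $s\in[t-T,t]$. Define

$$\Delta(s,q)=\big[J(p(s)+q)-J(p(s))\big]-\big[J(p(t)+q)-J(p(t))\big].$$

Consider the parallelogram whose vertices are the four arguments of $J$. If a hyperplane $H\in\mathcal H$ meets it, then $|H(p(t))|\le\|q\|+|H(p(s))-H(p(t))|$. By (17),

$$|H(p(s))-H(p(t))|\le2\theta\|q\|+8T\epsilon.$$

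Apply Lemma 2(c) to a small convex neighborhood of the parallelogram. The derivatives of $J$ in the direction $p(s)-p(t)$, at any two of its points, differ by at most $C(\theta\|q\|+T\epsilon)$. Integration along two opposite sides gives

$$\|\Delta(s,q)\|\le C(\theta\|q\|+T\epsilon). \tag{18}$$

*Step 3: Relaxation of the frozen system.* Let $y$ be the trajectory of $F+\lambda$ with $y(t-T)=\tilde x(t-T)$. Then $\|y-x\|\le R$. Apply Lemma 5(b) first to $x$ and then to $y$. This gives an interval of length $\theta_0^2$ in $[t-T,t-T+1]$ on which both solve equations of the form (13). By (8), $\|\dot y-\dot x\|\le CR$ at an interior time $t^*$ of that interval. Hence

$$y(t^*)=J(p(t^*)+q^*)\quad\text{for some }q^*\text{ with }\|q^*\|\le KR,$$

where $K$ depends only on $F$.

The point $e=x(t)$ is an equilibrium of $F-\xi(t)$. Let $w$ be the trajectory of $F-\xi(t)$ with $w(t^*)=J(p(t)+q^*)$. The parametrization of $G$ is $1$-Lipschitz, so $\|w-e\|\le KR$ and $\|\dot w\|\le KR$ at time $t^*$. Both bounds persist afterwards.

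Apply Lemma 6 to $w$, with $\eta=\delta R/2$. If $T$ is large enough in terms of $\delta$, then $[t^*,t]$ contains an $\eta$-steady interval of length $4K/\delta$. The mean velocity of $w$ on it has norm at most $\delta R/2$, so the speed there is at most $\delta R$. Since the speed is nonincreasing,

$$\|\dot w(t)\|\le\delta R. \tag{19}$$

*Step 4: Comparison with the frozen system.* For $s\in[t^*,t]$, put $q(s)=w(s)-e-\dot w(s)$. Then $w(s)=J(p(t)+q(s))$ and $\|q(s)\|\le2KR$. With $\Delta=\Delta(s,q(s))$, the point of $G$ with parameter $p(s)+q(s)$ is

$$(\hat x,\hat\xi)=\big(x(s)+w(s)-e+\Delta,\ \ \xi(s)+\dot w(s)+\Delta\big).$$

The function $\hat z=z-(w-e)$ therefore satisfies

$$\hat z=(\tilde x-\hat x)-U+\Delta,\qquad \frac{d\hat z}{ds}=(\zeta-\hat\xi)+\Delta.$$

Its initial value is $\hat z(t^*)=\tilde x(t^*)-y(t^*)-U(t^*)+\Delta(t^*,q^*)$. By (15), (18), and Lemma 4(a),

$$\|\hat z(t)\|\le Ce^{CT}(\theta R+T\epsilon).$$

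Choose $\theta$ so that $Ce^{CT}\theta\le\delta$. We have $\tilde x(t)-w(t)=\hat z(t)+U(t)$ and $(w(t),\xi(t)+\dot w(t))\in G$. Together with (19), this gives

$$\operatorname{dist}\big((\tilde x(t),\xi(t)),G\big)\le2\delta R+C_\delta\epsilon\qquad\text{for every calm }t. \tag{20}$$

*Step 5: Closing the estimate.* By Step 1, $I$ splits into at most $2|\mathcal H|+3$ intervals, each of which consists of calm times or has length at most $C_\delta$. On a calm interval with left endpoint $s$, Lemma 4(b) and (20) give

$$\|z\|\le C\big(\|z(s)\|+\delta R+C_\delta\epsilon\big).$$

On the other intervals, (16) gives $\|z\|\le\|z(s)\|+C_\delta\epsilon$. The number of intervals does not depend on $\delta$. Hence

$$R\le C_1\big(\|z(t_0)\|+\delta R+C_\delta\epsilon\big),$$

with $C_1\ge1$ depending only on $F$. Taking $\delta=1/(2C_1)$ proves the lemma. ∎

We can now prove (9). By keeping $U$ constant after time $t$, we may assume that $\sup\|U\|\le\epsilon$. Partition time as in Lemma 6, with $\eta=\epsilon$. Use Lemma 7 on the steady intervals, including their endpoints by continuity of $z$, and use (16) on the others. Since $z(0)=0$ and there are at most $3m$ intervals,

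$$\|z(t)\|\le C\epsilon\log\big(2+\|\dot x(0)\|/\epsilon\big).$$

Finally, $\|\tilde x-x\|\le\|z\|+\epsilon$. This completes the proof of Theorem 1. ∎

## 6. Proof of Theorem 2

We first construct a gate, which switches a linear system on and off according to the sign of a scalar. A matrix is *strictly dissipative* if its symmetric part is negative definite.

**Lemma 8.** *Let $B$ be a dissipative $d\times d$ matrix. There is a continuous piecewise linear map $\Psi_B$ of $\mathbb R\times\mathbb R^d$ into itself such that the following hold for all sufficiently large $K$.*

(a) *$\Psi_B(h,y)=(0,By)$ if $h\ge K\|y\|$, and $\Psi_B(h,y)=0$ if $h\le-K\|y\|$.*

(b) *Almost everywhere, the Jacobian of $\Psi_B$ equals $\operatorname{diag}(K,0)+Y$. Here $Y$ is either strictly dissipative, or of the form $\operatorname{diag}(0,\chi B)-Z$ with $\chi\in\{0,1\}$ and $Z$ symmetric positive semidefinite.*

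*Proof.* Define

$$\gamma(a,b)=\begin{cases}a^2/4,&|b|\le|a|/2,\\ b^2/4,&|a|\le|b|/2,\\ (a^2-|ab|+b^2)/3,&\text{otherwise.}\end{cases}$$

This function is continuously differentiable and its quadratic pieces are convex, so it is convex.

Choose linear forms $l_1,\dots,l_{2d-1}$ on $\mathbb R^d$, any $d$ of which are independent. By compactness, there is a $c>0$ such that for every $y$, at least $d$ of them satisfy $|l_j(y)|\ge2c\|y\|$. Put

$$g(h,y)=\sum_{j=1}^{2d-1}\big(\gamma(h,l_j(y))-h^2/4\big),\qquad \hat g=g+\frac d2h^2=\frac{h^2}4+\sum_j\gamma(h,l_j(y)).$$

Then $\nabla g=0$ when $|h|\ge2\max_j|l_j(y)|$. The function $\hat g$ is convex. On the layer $|h|<c\|y\|$, at least $d$ of its summands locally equal $l_j(y)^2/4$, so its Hessian is uniformly positive definite there.

Let $\phi(h,y)$ be obtained by clipping each coordinate of $y$ to $[-h^+/c,h^+/c]$, where $h^+=\max(h,0)$. It equals $y$ for $h\ge c\|y\|$, and $0$ for $h\le0$. Define

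$$\Psi_B=(0,B\phi)-N\nabla g.$$

Part (a) is immediate. For $K\ge Nd$, the matrix $Y$ is the Jacobian of $(0,B\phi)$ minus $N\nabla^2\hat g+\operatorname{diag}(K-Nd,0)$. For large $N$, it is strictly dissipative on the layer. Outside the layer, it has the second form in (b). ∎

**The system.** Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and put

$$B=\sum_{j<d}\big(e_{j+1}e_j^\top-e_je_{j+1}^\top\big)-e_de_d^\top. \tag{21}$$

Then $\langle y,By\rangle=-y_d^2$. An eigenvector whose eigenvalue has zero real part must have $y_d=0$, and the tridiagonal structure then forces $y=0$. So $B$ is Hurwitz. Since $e_d^\top B^je_1=0$ for $j<d-1$,

$$1-\|e^{\tau B}e_1\|^2=2\int_0^\tau\langle e_d,e^{sB}e_1\rangle^2\,ds=O(\tau^{2d-1}). \tag{22}$$

Put $B_1=B$ and $B_2=B^\top$, and fix a $K$ for which Lemma 8 holds for both. For $(w,y)\in\mathbb R^3\times\mathbb R^d$ and a small $b>0$, let

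$$Rw=(-w_1-w_2,\ w_1-w_2,\ -w_3),\qquad h_1(w)=b(w_1-w_3),\qquad h_2(w)=b(-w_1-w_3).$$

With $\Lambda_j(w,y)=(h_j(w),y)$, define

$$F(w,y)=(Rw,0)+\sum_{j=1}^2\Lambda_j^\top\Psi_{B_j}\big(\Lambda_j(w,y)\big).$$

Almost everywhere, its Jacobian is

$$\operatorname{diag}\Big(R+K\sum_j\nabla h_j\nabla h_j^\top,\ 0\Big)+\Lambda_1^\top Y_1\Lambda_1+\Lambda_2^\top Y_2\Lambda_2.$$

Fix $b$ so small that the $3\times3$ block is strictly dissipative. All three terms are then dissipative. So $-F$ is continuous and monotone, hence maximal monotone, and $F$ is NPL.

Let $(w,y)$ be a complex eigenvector of a Jacobian, with an eigenvalue of zero real part. The Hermitian form of each of the three terms vanishes on it. The first term gives $w=0$. Hence neither $Y_j$ is strictly dissipative, and the corresponding matrices $Z_j$ annihilate $(0,y)$. So $y$ is an eigenvector, with the same eigenvalue, of $0$, $B$, $B^\top$, or $B+B^\top$. Each of these is Hurwitz or symmetric, so the eigenvalue is zero. Thus all pieces are SOF.

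**The trajectory.** For small $\epsilon$, put

$$M=\Big\lfloor\frac{\log(1/\epsilon)}{4\pi}\Big\rfloor,\qquad\tau=M^{-1/(2d-1)},\qquad w(t)=e^{-t}\big(\sin t,\,-\cos t,\,\cos(\tau/2)\big).$$

Since $F(w,0)=(Rw,0)$, the function $x(t)=(w(t),0)$ is a trajectory, and $\|x(0)\|\le2$. Modulo $2\pi$, the function $h_1(w(t))$ is positive on an interval of length $\tau$ around $\pi/2$. Likewise, $h_2(w(t))$ is positive on an interval of length $\tau$ around $3\pi/2$. Let $\chi_1$ and $\chi_2$ be the right-continuous periodic indicators of these intervals.

**The perturbation.** Let $u=B^{-1}e_1$, and let $y$ solve

$$y(t)=\int_0^t(\chi_1B+\chi_2B^\top)\,y\,ds+\epsilon\chi_1(t)u.$$

Over one period, $y$ is mapped to $Wy+r$, where

$$W=e^{\tau B^\top}e^{\tau B},\qquad r=\epsilon\,e^{\tau B^\top}(e^{\tau B}-I)u=\epsilon\tau e_1+O(\epsilon\tau^2).$$

The matrix $W$ is symmetric, with spectrum in $[0,1]$. By Jensen's inequality and (22), for $j<M$ and small $\epsilon$,

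$$\langle e_1,W^je_1\rangle\ge\langle e_1,We_1\rangle^j\ge(1-C/M)^M\ge c_0>0.$$

Consequently,

$$\langle e_1,y(2\pi M)\rangle=\sum_{j<M}\langle e_1,W^jr\rangle\ge M\epsilon\tau\,\big(c_0-O(\tau)\big)\ge\frac{c_0}2\,\epsilon\,M^{1-\frac1{2d-1}}. \tag{23}$$

It remains to check that $\tilde x=(w,y)$ is a perturbed trajectory of $F$ with a perturbation of size $O(\epsilon)$. On $[0,2\pi M]$, it satisfies (3) with

$$U(t)=(0,\epsilon\chi_1(t)u)+\int_0^t\Big[\big(Rw,(\chi_1B+\chi_2B^\top)y\big)-F(w,y)\Big]ds.$$

By dissipativity, $\|y\|\le CM\epsilon$. Since $F$ is Lipschitz, the integrand is $O(M\epsilon)$. By Lemma 8(a), it vanishes unless $|h_j(w)|\le K\|y\|$ for some $j$. This requires

$$\big||\sin t|-\cos(\tau/2)\big|\le CM\epsilon e^{2\pi M}\le CM\sqrt\epsilon.$$

In each period, such times have measure $O(M^{1/2}\epsilon^{1/4})$. The integral is therefore $O(M^{5/2}\epsilon^{5/4})=o(\epsilon)$, and $\sup\|U\|\le C\epsilon$. After rescaling $\epsilon$ by a constant, (23) proves the theorem. ∎

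## 7. Proof of Theorem 3

For Part (a), let $\varphi_t$ be the flow of $F$. Each $\varphi_t$ is bi-Lipschitz, so the preimage of the walls under it is a null set. By Fubini's theorem, the trajectory from almost every initial point spends zero time on the walls. At such a point, the directional derivatives of the flow solve $\dot v=F'(x(t))v$, by dominated convergence and Gronwall's inequality.

The norm of $v$ is nonincreasing. By Lemma 5(b), $F'(x(t))$ equals a single $A_i$ almost everywhere on some interval of length $\theta_0$ in $[0,1]$. Hence the Jacobian of $\varphi_1$ has norm at most

$$\rho=\max_i\|e^{\theta_0A_i}\|$$

almost everywhere. By (7), $\rho<1$, so $\varphi_1$ is a contraction. Now (15) gives

$$\|\tilde x(t+1)-x(t+1)\|\le\rho\,\|\tilde x(t)-x(t)\|+C\epsilon.$$

It also bounds the distance on $[0,1]$ by $C\epsilon$. Summing a geometric series proves (a).

For Part (b), let $B_+$ be the matrix (21) for $d=3$, and let $B_-$ be its conjugate by $\operatorname{diag}(1,1,-1)$:

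$$B_\pm=\begin{pmatrix}0&-1&0\\1&0&\mp1\\0&\pm1&-1\end{pmatrix}.$$

Both are dissipative and Hurwitz, and their difference is skew-symmetric. With $K$ as in Lemma 8, define

$$F(h,y)=\big(-(K+1)h,\ B_-y\big)+\Psi_{B_+-B_-}(h,y).$$

Its Jacobians are $\operatorname{diag}(-1,B_-)+Y$, so $F$ is NPL. As in Section 6, an eigenvalue with zero real part would be an eigenvalue of $B_-$ or $B_+$. So all pieces are Hurwitz.

Fix $T>0$. On $[0,T]$, let $y(t)=t(\cos t,\sin t,0)$, and let $h(t)$ be a right-continuous symmetric square wave with values $\pm KT$. The functions $\tilde x_1=(h,0)$ and $\tilde x_2=(h,y)$ have the same initial point. They are perturbed trajectories for the perturbations $U_1$ and $U_2$ defined by (3). By Lemma 8(a),

$$U_2(t)-U_1(t)=\Big(0,\ y(t)-\int_0^tB_{\operatorname{sign}h(s)}\,y(s)\,ds\Big).$$

As the period of $h$ tends to zero, the matrix in the integral averages to $(B_++B_-)/2$. The second component thus converges uniformly to $\int_0^t(\cos s,\sin s,0)\,ds$. For a small period, we have $\sup\|U_2-U_1\|\le3$, while $\|\tilde x_2(T)-\tilde x_1(T)\|=T$. Since $T$ is arbitrary, the strong bound fails. ∎

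## 8. Discussion

For NPL systems under constant inputs, resonance and creep are the only obstructions to a time-uniform bound that vanishes with the cumulative perturbation. Without them, the bound is linear up to one logarithm. Several questions remain.

- **The exponent of a given system.** The exponents in Theorem 2 tend to $1$ with the dimension. We do not know whether a single system can attain the full logarithm. Nor do we have a criterion for its absence that covers FPCS systems, linear SOF systems, and Theorem 3(a) together.
- **A single input.** When condition (a) fails, Theorem 1 provides some input for which an equilibrium is sensitive. Under a different input, the offending piece might be harmless. A classification for one fixed input is open.
- **Explicit constants.** Lemmas 4 and 5 use compactness. Bounds on $C$ in terms of the angles between walls and the spectra of the pieces would be useful in large networks.
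- **Other norms.** The proof uses the Euclidean structure, notably in (5) and Lemma 2. Flow networks are often nonexpansive in the $\ell_1$ norm instead, and would need a different argument.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If $Av=0$, the semidefinite form of $A+A^\top$ vanishes at $v$. So $(A+A^\top)v=0$, and $A^\top v=0$. By symmetry, the two kernels agree.

It follows that $(\ker A)^\perp$ is invariant. If $A$ is SOF, it is Hurwitz on this subspace. There, $I-e^{\ell A^\top}e^{\ell A}$ is positive definite for every $\ell>0$. Otherwise, some nonzero solution would have constant norm on an interval, and hence for all time by analyticity. The eigenvalues of this matrix lie in $(0,1]$, so the least one is at least the determinant. The determinant is analytic in $\ell$ and positive for $\ell>0$. This gives (7).

For (b), rescale $I$ to $[0,1]$. By the Cayley–Hamilton theorem, each coordinate of $g$ solves a monic homogeneous linear equation of order $2n+1$, whose constant coefficients lie in a fixed compact set. By compactness, the supremum norm of such a solution bounds its initial data, uniformly in the coefficients. It therefore also bounds the derivative. ∎

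*Proof of Lemma 2.* For (a), choose $(x\pm\omega,\xi_\pm)\in Q_k$. By convexity, $(x\pm\theta\omega,\ \xi+\theta(\xi_\pm-\xi))\in G$ for $\theta\in(0,1]$. Apply (4) to this point and $(x,\xi')$, divide by $\theta$, and let $\theta\to0$. This gives $\pm\langle\omega,\xi-\xi'\rangle\le0$.

For (b), let $x\in\Omega$ and $(x,\xi)\in Q_k$. The cell of $x$ lies in $P_k$, and it contains $x\pm\omega$ for every small $\omega$ in the range of $\Pi$. By (a), $\Pi F(x)$ is a single point. On each chamber, $\Pi F$ agrees within $\Omega$ with the projection of the formula. Hence it is continuous and $L$-Lipschitz on the convex set $\Omega\cap D$.

Join interior points of the two given chambers by a generic segment in $\Omega\cap D$. It crosses walls of $\mathcal V$ one at a time, each at most once. When it crosses $h$, the projected formula changes by a $2L$-Lipschitz affine map that vanishes on that wall. Such a map equals $c_hh$, with $\|c_h\|\le2L$. Summing these changes proves (b). The same argument applied to $J$ proves (c). ∎

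## Appendix B. Proof of Lemma 5

For Part (a), let $\Pi_\Sigma$ project onto the subspace parallel to $\Sigma$. Let $f$ be the formula of a chamber in $D$ containing $\Sigma$, and put $f_\Sigma=\Pi_\Sigma(f+\lambda)$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So for almost every $t$ with $x(t)\in\Sigma$, the velocity is parallel to $\Sigma$. It then equals $f_\Sigma(x(t))$, by Lemma 2(b) applied to a small ball around $x(t)$. Since $\dot x$ is right-continuous and there are finitely many cells, the statement holds at every $t$.

For Part (b), it is enough to find a subinterval, of at least a fixed fraction of the length, on which $x$ stays in one cell $\Sigma$. On such an interval, $\dot x=f_\Sigma(x)$, so each $H(x-\dot x+\lambda)$, $H\in\mathcal H$, is an affine function of $x$. By (8), this function either vanishes identically or keeps a strict sign on a fixed fraction of the interval. Treating the hyperplanes in turn leaves an interval on which $x-\dot x+\lambda$ stays in one chamber of $\mathcal H$. This is the assertion of (b).

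Suppose that no such fraction exists. After rescaling time, there are $\ell_k\in(0,1]$, inputs $\lambda_k$, and trajectories $x_k$ of $\ell_k(F+\lambda_k)$ on $I=[0,1]$, such that $x_k$ stays in a single cell on no interval of length $1/k$. Let $f_{\Sigma,k}$ be the maps of Part (a) for the input $\lambda_k$, multiplied by $\ell_k$.

A *refinement* consists of passing to a subsequence and replacing $I$ by a compact subinterval of positive length. Call a wall $h$ *avoided* if $h(x_k(t))$ has the same nonzero sign for all $k$ and all $t\in I$. Call a cell $\Sigma$ *unused* if $\dot x_k(t)\neq f_{\Sigma,k}(x_k(t))$ for all $k$ and all $t\in I$. Both properties survive refinement. Choose a refinement that maximizes the total number of avoided walls and unused cells. We will reach a contradiction by increasing this number.

Let $\mathcal V$ be the set of walls that are not avoided. Let $\Omega$ be the open polyhedron defined by the signs of the avoided walls. Take $\Pi$ as in Lemma 2(b), and let $\pi$ be the complementary projection. Define

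$$\mu_k=\max_{h\in\mathcal V}\sup_I|h(x_k)|,\qquad g_{\Sigma,k}=\pi f_{\Sigma,k}(x_k),\qquad\gamma_k=\max_\Sigma\sup_I\|g_{\Sigma,k}\|.$$

Here and below, $\Sigma$ ranges over the cells that are not unused. The set $\mathcal V$ is nonempty and $\mu_k>0$ for large $k$, since otherwise $x_k$ would stay in one cell on $I$. At every time in $I$, $\pi\dot x_k$ equals one of the $g_{\Sigma,k}$. After passing to a subsequence, one of two cases holds.

*Case 1: $\gamma_k/\mu_k$ is bounded.* The functions $h(x_k)/\mu_k$, $h\in\mathcal V$, are then uniformly Lipschitz. Along a subsequence, one of them converges uniformly to a nonzero function. A further refinement makes that wall avoided, a contradiction.

*Case 2: $\gamma_k/\mu_k\to\infty$.* The range of $\pi$ is spanned by the normals of the walls in $\mathcal V$. So $\pi x_k$ has oscillation $O(\mu_k)$ on $I$. Fix the formula $f$ of a chamber in $D$ that meets $\Omega$. By Lemma 2(b),

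$$\Pi\dot x_k=\ell_k\Pi\big(f(x_k)+\lambda_k\big)+O(\mu_k).$$

Let $X_k$ solve $\dot X_k=\ell_k\Pi(f(X_k)+\lambda_k)$ and agree with $x_k$ at the left endpoint of $I$. Gronwall's inequality gives $x_k-X_k=O(\mu_k)$. Hence $g_{\Sigma,k}$ is within $O(\mu_k)$ of an affine function of $X_k$.

By (8) and the Arzelà–Ascoli theorem, along a subsequence each $g_{\Sigma,k}/\gamma_k$ converges uniformly to a continuous function $g_\Sigma$. By the definition of $\gamma_k$, we have $g_{\Sigma_0}(t_0)\ne0$ for some $\Sigma_0$ and some interior point $t_0$ of $I$.

Let $\Gamma$ be the finite set consisting of $0$ and the vectors $g_\Sigma(t_0)$. Take $\eta>0$ sufficiently small in terms of $\Gamma$. On a small interval $I'$ around $t_0$, and for large $k$, each $g_{\Sigma,k}/\gamma_k$ is within $\eta$ of $g_\Sigma(t_0)$. So $\pi\dot x_k(t)/\gamma_k$ is within $\eta$ of a unique point of $\Gamma$, which we call the *label* at time $t$. By right-continuity, the label is locally constant to the right.

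At the first time $t$ when the label changes, let $v^-$ be a left limit point of $\dot x_k$, and let $v^+=\dot x_k(t)$. Lemma 2(b) gives $\Pi v^-=\Pi v^+$. Therefore (5) becomes

$$\|\pi v^-\|^2\ge\|\pi v^+\|^2+\|\pi v^--\pi v^+\|^2.$$

For small $\eta$, the new label thus has a strictly smaller norm than the old one. Repeating the argument, the label changes at most $|\Gamma|$ times, and it remains zero once it is zero.

While the label is some $c\ne0$, the quantity $\langle c,\pi x_k\rangle$ increases at rate at least $\gamma_k\|c\|^2/2$. Its oscillation is $O(\mu_k)$, so this lasts for a time $O(\mu_k/\gamma_k)$, which tends to zero.

For large $k$, the label is therefore zero on the right half of $I'$. There we have $\|\pi\dot x_k\|\le\eta\gamma_k<\|g_{\Sigma_0,k}\|$. A refinement thus makes $\Sigma_0$ unused, which is again a contradiction. ∎
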